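# Restriction of a Positive Markov Random Field on a Finite Graph: A Proof by One Division

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pérez and Heitz showed that the restriction of a Markov random field with positive density on a finite graph is again Markovian, once retained sites that border a common connected component of the discarded set are made neighbors. We prove this directly from the definition, for discrete and continuous state spaces alike. When one site is discarded, the conditional density at any other site is the normalized quotient of two original conditional densities. The theorem follows by reading off the variables in this quotient. The proof uses neither the Hammersley–Clifford theorem nor the global Markov property. It extends to densities with zeros, provided that every discarded site has states to which it can always be switched.

**Key-words:** Markov random fields, restriction, marginalization, local characteristics, vertex elimination

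## 1 Introduction

Markov random fields are convenient image models because the conditional law of a site involves only its neighbors. Multiresolution methods discard sites, for instance by subsampling or by keeping one level of a pyramid, and one needs to know the neighborhoods of the resulting field. The main theorem of Pérez and Heitz [10, Theorem 2] gives them: two retained sites need be neighbors only if they were neighbors before, or are linked through discarded sites.

In that theorem, "Markov" refers to the single-site property [10, Definition 3]. The density is positive by the standing assumption of [10, §3.2]. We work with these two hypotheses. Positivity cannot simply be omitted (Section 4.2).

The proofs known to us follow one of two routes.

- **Factorization.** The Hammersley–Clifford theorem, usually proved by Möbius inversion, writes the density as a product over cliques. One integrates out the discarded variables, regroups the factors on the cliques of a new graph, and returns to conditional laws. This is the route of [10]. The integration step is also Theorem 1 of Castillo, Ferrándiz and Sanmartín [5], and its one-site form is variable elimination [7, Chapter 9]. Frydenberg [6] treats the related question of collapsibility.
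- **Separation.** One checks that separation in the new graph implies separation in the old one, and applies the global Markov property; see Studený [12] and Younes [14, Proposition 14.23]. Yeung et al. [13] give an information-theoretic treatment. To start from the single-site property, one must first derive the global one. This requires Hammersley–Clifford or the Pearl–Paz theorem, which rests on the intersection property and an induction over separating sets [9], [8, Theorem 3.7].

Both routes are short once their starting point is granted, but both first convert the hypothesis into another form. We show that no conversion is needed. Let $\pi_s$ be the conditional density of site $s$ given all the others. After a site $v$ is discarded, the conditional density of $s$ is

$$\pi'_s\ \propto\ \pi_s/\pi_v ,$$

as a function of $x_s$, with $x_v$ held fixed. This is the only probabilistic step in the proof.

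The ingredients are classical. Recovering a density from quotients of conditional densities goes back to Brook [4] and Besag [2, 3]; see [1] for the bivariate theory. Deleting a vertex and joining its neighbors is vertex elimination, whose description by paths is due to Rose, Tarjan and Lueker [11]. Our contribution is to observe that these two ideas suffice for the restriction theorem. We know of no earlier proof of this form.

Section 2 fixes the definitions, and Section 3 contains the whole proof. Section 4 applies the quotient to Gaussian fields and to fields with forbidden configurations. Appendix A, which the main proof does not use, treats the companion results of [10] on the joint distribution and on minimality.

## 2 Markov Random Fields on Finite Graphs

### 2.1 Graphs

Let $G=[S,\mathcal G]$ be a finite simple nondirected graph, where $\mathcal G_s$ is the set of neighbors of the site $s$. We write $S-s$ for $S\setminus\{s\}$ and $\bar A$ for $S\setminus A$. The *neighborhood* of a set of sites consists of the sites outside it that have a neighbor in it.

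For a nonempty set $A\subset S$, let $\tilde G_A$ be the graph on $A$ that joins two distinct sites when they are neighbors in $G$, or both lie in the neighborhood of one connected component of $\bar A$.

### 2.2 Random Fields and Local Characteristics

The state space is any $\sigma$-finite measure space $(\Lambda,\mathcal E,\kappa)$, such as a countable set with counting measure or $\mathbb R^q$ with Lebesgue measure. Let $X=(X_s)_{s\in S}$ have density $p$ with respect to $\kappa^S$, and let $p_B$ be the density of its *restriction* $X_B=(X_s)_{s\in B}$. Identities between functions hold almost everywhere, which for counting measure means everywhere.

The field is *positive* if $p>0$. Its restrictions are then positive too, and we take every $p_B$ with values in $(0,\infty)$. The *local characteristic* at $s$ is the conditional density of $X_s$ given the other sites:

$$\pi_s=p/p_{S-s}.$$

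In other words, $\pi_s$ is $p$ divided by its integral in $x_s$.

**Definition 1.** *A positive field $X$ is Markovian on $G$ if, for every site $s$, $\pi_s$ can be written as a function of $x_s$ and $x_{\mathcal G_s}$ alone.*

This is [10, Definition 3] written with densities. It remains true when edges are added to $G$.

## 3 Restriction to a Subset of Sites

### 3.1 Discarding One Site

**Lemma 1.** *Let $X$ be positive and Markovian on $G$, and let $v\in S$. Then $X_{S-v}$ is Markovian on the graph obtained by deleting $v$ and joining its neighbors to one another.*

**Proof.** Let $s\ne v$. Since $\pi_v\,p_{S-v}=p=\pi_s\,p_{S-s}$, we have

$$p_{S-v}=\frac{\pi_s}{\pi_v}\;p_{S-s}. \tag{1}$$

The left side does not involve $x_v$, so we fix the value of $x_v$ on the right. Any value will do in the discrete case, and almost any in general, by Fubini's theorem.

Divide each side of (1) by its integral in $x_s$. The left side becomes the local characteristic $\pi'_s$ of $X_{S-v}$. On the right, $p_{S-s}$ does not involve $x_s$ and cancels:

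$$\pi'_s=\frac{\pi_s/\pi_v}{\int(\pi_s/\pi_v)\,\kappa(dx_s)} . \tag{2}$$

If $s\in\mathcal G_v$, this involves only the sites of $(\mathcal G_s\cup\mathcal G_v)-v$, which are $s$ and its new neighbors. If $s\notin\mathcal G_v$, then $\pi_v$ does not involve $x_s$ and cancels too, leaving $\pi'_s=\pi_s$. ■

### 3.2 Markovianity of the Restricted Field

**Theorem 1 (Pérez–Heitz).** *Let $X$ be positive and Markovian on the finite graph $G$, and let $A\subset S$ be nonempty. Then $X_A$ is Markovian on $\tilde G_A$.*

**Proof.** Discard the sites of $\bar A$ one at a time, using Lemma 1. At every stage, the ends of each edge are joined in $G$ by a walk whose intermediate sites have all been discarded. Indeed, this holds at the start, and an edge $\{s,t\}$ created by discarding $v$ inherits the concatenation of the walks for $\{s,v\}$ and $\{v,t\}$.

For an edge of the final graph, the intermediate sites of its walk, if there are any, lie in one connected component of $\bar A$. Hence the final graph is contained in $\tilde G_A$. ■

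## 4 Consequences and Extensions

### 4.1 Gaussian Fields

Formula (2) also computes the new local characteristics. Let $X$ be centered Gaussian with inverse covariance matrix $(b_{st})$. Then $\pi_s$ is a constant multiple of $\exp\{-(\sum_t b_{st}x_t)^2/(2b_{ss})\}$, and (1) holds everywhere. Setting $x_v=0$ and keeping the terms that contain $x_s$ gives

$$\pi'_s\propto\exp\Big\{-\tfrac12 b'_{ss}x_s^2-x_s\sum_{t\ne s,v}b'_{st}x_t\Big\},\qquad b'_{st}=b_{st}-\frac{b_{sv}b_{vt}}{b_{vv}} .$$

This is the familiar Schur complement, the one-site case of the computation in [10, §4.5].

### 4.2 Fields with Forbidden Configurations

Now allow $p$ to vanish. The single-site Markov property then says that $p=\pi_s\,p_{S-s}$ for some finite nonnegative function $\pi_s$ of $x_s$ and $x_{\mathcal G_s}$. Without a further hypothesis, Theorem 1 fails, as a variant of a standard example shows (compare [8, §3.2]).

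**Example.** On the path $1-2-3-4-5$, let $X_1=X_2=X_4=X_5$ be a fair bit, and let $X_3$ be an independent fair bit. The field is Markovian, since site 3 is independent of the rest and every other site equals one of its neighbors. Take $A=\{2,3,4,5\}$. The only neighbor of 2 in $\tilde G_A$ is 3. But $X_2$ is independent of $X_3$ and equal to $X_4$, so $X_A$ is not Markovian on $\tilde G_A$.

The quotient in (1), however, uses $\pi_v$ at just one value of $x_v$. Call a site $v$ *safe* if there is a set $\Lambda_v$ of positive measure such that switching $x_v$ to any value in $\Lambda_v$ preserves the condition $p(x)>0$. This is the usual notion of a safe symbol, or vacuum state, imposed at a single site.

**Proposition 1.** *Let $X$ have a density and be Markovian on $G$, and let $A\subset S$ be nonempty. If every site of $\bar A$ is safe, then $X_A$ is Markovian on $\tilde G_A$.*

**Proof.** A safe site other than $v$ remains safe for $p_{S-v}=\int p\,\kappa(dx_v)$. By the proof of Theorem 1, it therefore suffices to prove Lemma 1 for a safe site $v$. Let $s\ne v$.

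If $s\notin\mathcal G_v$, integrating $p=\pi_s\,p_{S-s}$ in $x_v$ shows that $\pi'_s=\pi_s$ works.

If $s\in\mathcal G_v$, fix $x_v\in\Lambda_v$ so that $\pi_v\,p_{S-v}=p=\pi_s\,p_{S-s}$ holds almost everywhere in the other variables. Where $p_{S-v}>0$, safety gives $p>0$, and hence $\pi_v>0$. Thus

$$p_{S-v}=f\,p_{S-s},$$

where $f=\pi_s/\pi_v$ if $\pi_v>0$ and $f=0$ otherwise. Put $F=\int f\,\kappa(dx_s)$. Then $p_{S-v-s}=F\,p_{S-s}$, so $0<F<\infty$ almost everywhere on $\{p_{S-v-s}>0\}$.

Set $\pi'_s=f/F$ where $0<F<\infty$, and $\pi'_s=0$ elsewhere. Then $p_{S-v}=\pi'_s\,p_{S-v-s}$, and $\pi'_s$ involves only $s$ and its new neighbors. ■

In the example, site 3 is safe and may be discarded. Yet it separates sites 2 and 4 without making them conditionally independent. The field therefore has neither the global Markov property nor a clique factorization. So the quotient argument also applies to fields for which neither route of Section 1 can start.

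## 5 Conclusion

For positive fields on finite graphs, the restriction theorem follows from writing the joint density in two ways, $\pi_v\,p_{S-v}=\pi_s\,p_{S-s}$, and dividing. The proof stays with single-site conditional densities throughout and gives the new ones explicitly. It also shows that positivity can be weakened to safety of the discarded sites.

## A Joint Distribution and Conditions of Minimality

For completeness we derive the other results of [10, §3.2]. Formula (3) is the computation of [10] and [5]. The choice of a maximal set in the proof below comes from [10, Appendix B].

A function of $x_c$, with $|c|\ge2$, is *irreducible* if it is not, almost everywhere, a finite sum of functions each omitting some variable of $c$. As in [10], suppose that:

- $p\propto\exp\{-\sum_cV_c(x_c)\}$, with real-valued $V_c$ indexed by the cliques of $G$;
- each $V_c$ with $|c|\ge 2$ is zero or irreducible;
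- each edge of $G$ lies in a clique $c$ with $V_c\ne0$.

Let $\bar A_i$ be the connected components of $\bar A$, and let $N_i$ be their neighborhoods. A clique that meets $\bar A_i$ lies in $\bar A_i\cup N_i$. Tonelli's theorem therefore gives $p_A\propto e^{-U}$, where

$$U=\sum_{c\subset A}V_c+\sum_iV_i,\qquad V_i(x_{N_i})=-\ln\int\exp\Big\{-\sum_{c\cap\bar A_i\ne\emptyset}V_c\Big\}\,\kappa^{\bar A_i}(dx_{\bar A_i}). \tag{3}$$

Write $V_i=\sum_kV_{i,k}$, where $V_{i,k}$ is a function of the variables in a set $A_{i,k}\subset N_i$ and is irreducible if $|A_{i,k}|\ge2$. Such a decomposition is obtained by splitting reducible terms until none remains. For $c\subset A$, let $W_c$ be the sum of $V_c$, if $c$ is a clique of $G$, and of all the $V_{i,k}$ with $A_{i,k}=c$. Then $U=\sum_cW_c$.

**Proposition 2.** *In this setting, assume that:*

- *(H1) $W_c$ is irreducible whenever $c$ is one of the sets $A_{i,k}$ and $|c|\ge2$;*
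- *(H2) for each $i$, any two distinct sites of $N_i$ lie in a common set $A_{i,k}$.*

*Then every graph on which $X_A$ is Markovian contains $\tilde G_A$.*

**Proof.** By (H1), every $W_c$ with $|c|\ge2$ is zero or irreducible. Let $\{s,t\}$ be an edge of $\tilde G_A$.

Some set $c\supset\{s,t\}$ has $W_c\ne0$. If $s$ and $t$ lie in a common $N_i$, this follows from (H2) and (H1). Otherwise $\{s,t\}$ is an edge of $G$ and lies in a clique $c$ with $V_c\ne0$. This clique meets no $\bar A_i$ and equals no $A_{i,k}$, since either would put $s$ and $t$ in $N_i$. Hence $W_c=V_c\neq 0$.

Choose such a set $c$ maximal for inclusion. Suppose that $X_A$ is Markovian on a graph without the edge $\{s,t\}$. Then

$$U=-\ln(p_A/p_{A-s})-\ln p_{A-s}+\text{const}$$

is a function omitting $x_t$ plus a function omitting $x_s$. Substitute this into $W_c=U-\sum_{c'\ne c}W_{c'}$, and fix the variables outside $c$ at almost any value. By maximality, no nonzero $W_{c'}$ in the sum has $c'\supset c$. Every term on the right thus omits a variable of $c$, which contradicts the irreducibility of $W_c$. ■

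When the sets $A_{i,k}$ are pairwise distinct, as formula (33) of [10] presupposes, the hypotheses of [10, Theorem 3] imply ours, and we recover that theorem. When they coincide, their terms must be added before irreducibility is tested; such terms are also merged in [5].

To see why, take spins $\pm1$ on a 4-cycle, with

$$p\propto\exp\{x_1x_2+x_2x_3+x_3x_4-x_4x_1\},\qquad A=\{1,3\}.$$

Each discarded site contributes an irreducible term on $\{1,3\}$. Nevertheless $p_A\propto\cosh(x_1+x_3)\cosh(x_1-x_3)=\cosh2$, so $X_1$ and $X_3$ are independent.
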